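\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\renewenvironment{proof}{\par\noindent\textit{Proof}. }{\hfill\qed\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{Inverse Ackermann Bounds for Parallel Hash Modes: the Case of Linear-Size Circuits with Arbitrary Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Atighehchi gave a tree mode that hashes $l$ blocks in about $\log_{d+1} l$ successive calls to a compression function, where $d$ is the block size divided by the digest size $n$. We study how far this time can be reduced by a circuit that, like the tree, has $O(l)$ wires. Besides calls, the circuit may use arbitrary gates of unbounded fan-in, each producing $n$ bits in one unit of time. The compression function is ideal, $d$ is fixed, and an adversary of unlimited computing power must need exponentially many queries to find a collision.
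The answer depends on how values are shared. For trees, the optimal time is $\Theta(\log l)$. With exclusive reads, it is $(1+o(1))\log_2\log_2 l$. With concurrent reads, constant time is still impossible: the optimal time lies between $\alpha(l)-O(1)$ and $O(\alpha(l)^2)$, where $\alpha$ is the inverse Ackermann function.
Our modes are collision resistant up to the birthday bound, for large $n$ and any fixed length with $dl\le 2^{n/5}$. Their gates come from a probabilistic argument and are not known to be efficiently computable.
\end{abstract}

\section{Introduction}

A parallel hash mode is judged by its running time and by the total work that it performs. Consider a compression function whose message blocks are $d$ times as long as its digest, and a message of $l$ blocks. Atighehchi and Rolland~\cite{AR17} optimized the trees whose leaves all have the same depth. Using the \emph{kangaroo hopping} of Bertoni \emph{et al.}~\cite{BDPV14}, Atighehchi~\cite{A16} then reached a time of $\lceil\log_{d+1}(l/2)\rceil+2$ with $\lceil l/2\rceil$ processors. That paper charges only the calls to the underlying function. It allows concurrent reads (CREW), and remarks that exclusive reads (EREW) usually suffice for hashing.

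When only calls are charged, the logarithm is not a barrier. A few XORs already save a constant factor~\cite{DKMN21}. Maurer and Tessaro~\cite{MT07} need just two rounds of calls, and Haitner \emph{et al.}~\cite{HIOS15} a single one. These last two modes, however, first expand the message, at a polynomial cost in calls and in wires, whereas a tree moves only $O(l)$ digest-sized words. We ask how fast a mode can be when it moves no more data than a tree, up to a constant factor.

With gates of bounded fan-in, logarithmic time is needed merely to read the message. We therefore allow arbitrary gates of unbounded fan-in between the calls, and we measure the work by the number of wires. The compression function is ideal, $d$ is fixed, and the adversary is limited only by an exponential bound on its number of queries. In this model our contributions are as follows:
\begin{itemize}
\item We prove that a collision-resistant mode of work $O(l)$ needs time $\alpha(l)-O(1)$, where $\alpha$ is the inverse Ackermann function (Theorem~\ref{th:lowcrew}). In particular, constant time requires superlinear work.
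\item We show that this very slow growth is a feature of the problem: with concurrent reads, work $O(l)$ and time $O(\alpha(l)^2)$ can be reached together (Theorem~\ref{th:upcrew}).
\item With exclusive reads, we show that the optimal time is $\log_2\log_2 l\pm O(1)$. It remains $(1+o(1))\log_2\log_2 l$ when the work is $O(l)$ (Theorems~\ref{th:lowerew} and~\ref{th:uperew}). Concurrent reads thus do make hashing faster.
\item For trees, even with arbitrary gates and repeated leaves, we show that the product of work and time is $\Omega(l\log l)$ (Theorem~\ref{th:lowerew}). The tree of~\cite{A16} is therefore optimal, up to a constant factor, among trees of linear work. The bound is also met by a tree of constant height (Theorem~\ref{th:uperew}).
\end{itemize}
The upper bounds concern collision resistance for a fixed length with $dl\le 2^{n/5}$, the digest size $n$ being large. They are existence results, which show how little room is left for better lower bounds. Neither their gates nor our attack are claimed to be computationally efficient.

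Bounds of inverse Ackermann type are known for superconcentrators~\cite{DDPW83,P94}, and for circuits that compute good codes or pairwise independent hash functions~\cite{GHKPV13,DL23}. They rely on the circuit having many outputs. A digest is a single word, and any one-word function can be computed by one gate with a linear number of wires. Here the connectivity of the circuit has to be deduced from its security, and we know of no earlier superlinear bound of this kind. The bounds of Rogaway and Steinberger~\cite{RS08} and of Stam~\cite{S08} concern the number of calls. The logarithmic bound of Christ \emph{et al.}~\cite{CKMMP26} concerns the verification of local openings, which our modes need not support.

Section~\ref{sec:term} defines the model and recalls the results that we use. Section~\ref{sec:low} contains the lower bounds, and Section~\ref{sec:up} the constructions.

\section{Terminology and background information}\label{sec:term}

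A \emph{word} is an element of $\Sigma=\{0,1\}^n$. The compression function is a uniformly random function $f:\Sigma^{d+1}\to\Sigma$, which receives a chaining value and a block. A message has a fixed length of $l$ blocks, \emph{i.e.} $m=dl$ words. Hidden constants may depend on $d$ and on the parameter $\varepsilon$ defined below, but not on $n$ or $m$.

\subsection{Computation model}

A \emph{mode} is a directed acyclic graph in which every node carries one word. Its sources are the $m$ message words and possibly some constants. Every other node is of one of two kinds:
\begin{itemize}
\item A \emph{call} has $d+1$ incoming edges and applies $f$ to the words that they carry.
\item A \emph{combiner} has any positive number of incoming edges and applies an arbitrary fixed function to the words that they carry.
\end{itemize}
One node is the digest. The \emph{work} $W$ is the number of edges. Every node is scheduled at an integer time, which is $0$ for a source and otherwise exceeds the times of its predecessors. The \emph{running time} $t$ is the largest of these times. We distinguish three rules:
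\begin{itemize}
\item With \emph{concurrent reads} there is no further constraint, so $t$ can be taken equal to the depth of the graph.
\item With \emph{exclusive reads}, two nodes that read the same node must have different times.
\item In a \emph{tree}, every node other than a source has at most one outgoing edge. A message word may be used in several places.
\end{itemize}
These rules restrict only the fan-out. The mode of~\cite{A16} is a tree of calls with $W=O(m)$.

\subsection{Security}

As in~\cite{RS08,S08}, an adversary has unlimited computing power and is charged for its queries to $f$. For $0<\varepsilon\le 1/2$, a mode is \emph{$\varepsilon$-secure} if every adversary making at most $W2^{\varepsilon n}$ queries finds a collision with probability less than $1/2$. Our lower bounds assume only this, for any fixed $\varepsilon$.

Our constructions are \emph{birthday-secure}: $q$ queries yield a collision with probability $O((q+W)^2/2^n)$. When $m\le 2^{n/5}$, $W=O(m\log m)$ and $n$ is large, such a mode is $(1/4)$-secure.

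\subsection{Tools}\label{sec:tools}

\head{The Ackermann function.}
For integers $z\ge1$, let $A_1(z)=2^z$ and $A_{j+1}(z)=A_j^{(z)}(z)$, where the superscript denotes iteration. These functions are nondecreasing in $j$ and in $z$. For $z\ge2$ we have $A_{j+1}(z)\ge A_j(A_j(z))\ge A_j(z+1)$, and hence
\begin{equation}\label{eq:ack}
A_j(z)\le A_{j+z-2}(2).
\end{equation}
We set $\alpha(m)=\min\{j: A_j(2)\ge m\}$. The other usual definitions of $\alpha$ agree with this one up to a constant factor.

\head{Superconcentrators.}
An $N$-superconcentrator is a directed acyclic graph with $N$ inputs and $N$ outputs in which, for every $k$, any $k$ inputs are joined to any $k$ outputs by $k$ node-disjoint paths. There are $N$-superconcentrators with $O(N)$ edges and depth $O(\alpha(N))$~\cite{DDPW83} (see also~\cite{DL23}).

\head{Inner functions.}
Our constructions use functions $h_\tau:\Sigma^{12}\to\Sigma$, indexed by a tag $\tau\in\Sigma$. We compute $h_\tau(y)$ by a Merkle-Damg{\aa}rd chain on $\tau\|y$, padded with zeros, which costs $O(1)$ time and work. Strings of a fixed length form a prefix-free set. By Coron \emph{et al.}~\cite{CDMP05}, the chain is therefore indifferentiable from a random function, with advantage $O(q^2/2^n)$ for $q$ queries and a simulator that makes at most $q$ queries. By the composition theorem of~\cite{MRH04}, we may treat the $h_\tau$ as independent random functions when proving birthday security.

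\section{Lower bounds on the parallel running time}\label{sec:low}

All our lower bounds come from one attack. To \emph{cut} a set $K$ of nodes means to delete the edges that leave $K$. The attack applies when cutting a few nodes makes every call depend on few message words. Like the attacks in~\cite{RS08,S08}, it ends with the pigeonhole principle.

\begin{lemma}\label{lem:attack}
Consider an $\varepsilon$-secure mode, a set $K$ of nodes, a nonempty set $U$ of message words and an integer $s\ge1$. Suppose that, once $K$ is cut, every call is reachable from at most $s$ words of $U$. Then $(|K|+2)\,s>\varepsilon|U|/2$.
\end{lemma}

\begin{proof}
Suppose the contrary, so that $\delta=(|K|+2)/|U|\le\varepsilon/(2s)$. Among the $n|U|$ bit positions of $U$, draw a uniformly random set $R$ of $(|K|+2)n$ positions. For a call $v$, let $D_v$ consist of the positions of those words of $U$ that still reach $v$. Then
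$$\mathbf{E}\big[2^{|R\cap D_v|}\big]=\sum_{J\subseteq D_v}\Pr[J\subseteq R]\le(1+\delta)^{sn}\le e^{\varepsilon n/2}\le2^{\varepsilon n}.$$
There are at most $W/2$ calls, so we can fix $R$ with $\sum_v2^{|R\cap D_v|}\le(W/2)2^{\varepsilon n}$. Let $X$ be the set of messages that are zero outside $R$. The \emph{record} of a message consists of its digest and of the values of the nodes of $K$.

The adversary draws $x\in X$ uniformly and computes its record, with at most $W/2$ queries. It then considers the \emph{frozen} circuit, in which every edge leaving $K$ carries the word that it carries for $x$, whatever the message. For messages of $X$, the input of a call $v$ in this circuit depends only on the bits in $R\cap D_v$. With $\sum_v2^{|R\cap D_v|}$ more queries, the adversary can thus evaluate the frozen circuit on all of $X$.

Let $x'\in X$. If either the true or the frozen evaluation of $x'$ computes, at every node of $K$, the value recorded for $x$, then the two evaluations coincide, by induction in topological order. The adversary can therefore list all the $x'\in X$ that have the same record as $x$. There are at most $2^{(|K|+1)n}=2^{-n}|X|$ records, so $x$ is alone in this list with probability at most $2^{-n}$. A collision is thus found with probability at least $1/2$, using at most $W2^{\varepsilon n}$ queries. This is a contradiction.
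\end{proof}

\head{Remark.}
The attack works for every choice of $f$, even if different calls use different functions. Our lower bounds therefore also cover permutations and block ciphers on $O(1)$ words, with one call for each output word. They cover the two devices by which~\cite{A16} removes the padding overhead as well. Looking up a public table of precomputed states is a combiner, and so is selecting among calls made on guessed bits.

\subsection{Case of trees and of exclusive reads}

\begin{theorem}\label{th:lowerew}
Consider an $\varepsilon$-secure mode for $m$ words, of work $W$ and running time $t$, and let $\Lambda=(\varepsilon\ln m-4)/(2d+2)$. If the mode is a tree, then $Wt\ge m\Lambda$. If it has exclusive reads, then $2^t\ge\Lambda$, and so $t\ge\log_2\log_2m-O(1)$.
\end{theorem}

\begin{proof}
For a call $v$, let $\mu(v)$ be the number of message words from which $v$ is reachable. Let $N_s$ be the number of calls with $\mu(v)>s$. We apply Lemma~\ref{lem:attack}, taking for $U$ the whole message and for $K$ the predecessors of these $N_s$ calls. It gives $((d+1)N_s+2)s>\varepsilon m/2$. Hence
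$$\sum_v\mu(v)\ \ge\ \sum_{s=1}^mN_s\ \ge\ \frac1{d+1}\sum_{s=1}^m\Big(\frac{\varepsilon m}{2s}-2\Big)\ \ge\ m\Lambda.$$

In a tree, an edge leaving a message word starts a unique maximal path, which contains at most $t$ calls. Thus $\sum_v\mu(v)\le Wt$.

With exclusive reads, consider the nodes reachable from a given message word. Each one of time $i+1$ reads one of time at most $i$, and no two of them read the same node. The number of those of time at most $i$ therefore at most doubles when $i$ increases by one. Thus $\sum_v\mu(v)\le m2^t$.
\end{proof}

\subsection{Case of concurrent reads}

With concurrent reads, one combiner can pass the influence of many words on to many calls, and counting is no longer enough. We need to find, in any sparse and shallow graph, a set $K$ that suits Lemma~\ref{lem:attack}. The following lemma adapts the argument on intervals of degrees used in~\cite{DDPW83,P94,RS03}. It makes no reference to the outputs of the graph.

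\begin{lemma}\label{lem:graph}
Let $G$ be a directed acyclic graph of depth at most $t$ with at most $W$ edges, and let $r\ge1$ be an integer. There exist
\begin{itemize}
\item an integer $s$ with $1\le s\le A_{t+1}(5r)$,
\item a set $Z$ of at most $W/r$ sources,
\item a set $K$ of at most $W/(rs)$ nodes, all of in-degree greater than $r$,
\end{itemize}
such that, once $K$ is cut, every node outside $K$ is reachable from at most $s$ sources outside $Z$.
\end{lemma}

\begin{proof}
We use induction on $t$. For $t=0$, take $s=1$ and $Z=K=\emptyset$. For $t\ge1$, define
$$a_0=1,\qquad a_{i+1}=2ra_i\,A_t(10ra_i).$$
The \emph{first layer} consists of the nodes that are not sources and read only sources. For some $i<2r$, the first-layer nodes whose in-degree lies in $(a_i,a_{i+1}]$ receive at most $W/(2r)$ edges in total. We call them \emph{medium}. The other first-layer nodes are \emph{small} if their in-degree is at most $a_i$, and \emph{large} otherwise.

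Let $G'$ be obtained by deleting the edges that enter the first layer. Its depth is at most $t-1$, and its sources are those of $G$ together with the first layer. The induction hypothesis for $G'$ and $r'=2ra_i$ gives $s'$, $Z'$ and $K'$. We set $s=a_is'$, so that $s\le a_{i+1}/(2r)$.

Let $K$ consist of $K'$ and the large nodes. All these nodes have in-degree greater than $r$, and
$$|K|\le\frac W{r's'}+\frac W{a_{i+1}}\le\frac W{rs}.$$
Let $Z$ consist of the predecessors of the medium nodes, the predecessors of the small nodes in $Z'$, and the sources of $G$ in $Z'$. Then $|Z|\le W/(2r)+a_i|Z'|\le W/r$.

We now cut $K$ and consider a node $v\notin K$. If $v$ is a source or lies in the first layer, at most $a_i$ sources outside $Z$ reach it. Otherwise, take a path to $v$ from a source $u\notin Z$. Either this path lies in $G'$, and then $u\notin Z'$, or its second node is a small node outside $Z'$. In $G'$ with $K'$ cut, at most $s'$ sources outside $Z'$ reach $v$. Each of them accounts for at most $a_i$ choices of $u$, which gives at most $s$ choices in all.

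It remains to bound $s$. Let $b_j=10ra_j$. Since $z^2\le2^z\le A_t(z)$ for $z\ge4$, we have
$$b_{j+1}=2rb_jA_t(b_j)\le A_t(b_j)^2\le A_t(A_t(b_j)).$$
Moreover $b_0\le A_t(5r)$. It follows that $s\le b_{2r}\le A_t^{(4r+1)}(5r)\le A_{t+1}(5r)$.
\end{proof}

\begin{theorem}\label{th:lowcrew}
Consider an $\varepsilon$-secure mode for $m$ words, of running time $t$ and work at most $wm$, where $w\ge1$. Let $r=\lceil8w/\varepsilon\rceil+d$. Then
$$m\le A_{t+2}(5r)\qquad\mbox{and}\qquad t\ge\alpha(m)-5r.$$
\end{theorem}

\begin{proof}
Take $s$, $Z$ and $K$ from Lemma~\ref{lem:graph}. Since $r\ge d+1$, the set $K$ contains no call. Since $|Z|\le W/r\le\varepsilon m/8$, the set $U$ of message words outside $Z$ has at least $m/2$ elements. Lemma~\ref{lem:attack} gives
$$\varepsilon m/4<(|K|+2)s\le\varepsilon m/8+2s.$$
Hence $m<16s/\varepsilon\le2rs\le A_{t+1}(5r)^2\le A_{t+2}(5r)$. By~(\ref{eq:ack}), this is at most $A_{t+5r}(2)$.
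\end{proof}

\section{Modes approaching the lower bounds}\label{sec:up}

Throughout this section, $n$ exceeds a suitable absolute constant and $16\le m\le2^{n/5}$. Following~\cite{MT07,HIOS15}, we first limit the number of messages that an adversary is able to evaluate. This is a problem of list recovery, which we have to solve with few wires.

Consider a circuit made of combiners only, in which some disjoint $8$-tuples of combiners are marked as \emph{probes}. All our circuits will have at most $2^{n/2}$ probes. A \emph{list system} assigns a set $L_p\subseteq\Sigma^8$ to each probe $p$, with $\sum_p|L_p|\le2^n$. It \emph{accepts} an input $x$ if the value $p(x)$ lies in $L_p$ for every $p$. The circuit is \emph{$a$-selective} if every list system accepts at most $2^{an}$ inputs. A \emph{filter} is a $2$-selective circuit with at least one probe.

\begin{lemma}\label{lem:hash}
A filter on $k\le2^{n/5}$ words, with $E$ edges and depth $D$, can be extended to a birthday-secure mode for $k$ words, of work $O(E+k)$ and depth $D+O(1)$. The extension adds $O(1)$ outgoing edges to each node, old or new.
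\end{lemma}

\begin{proof}
We identify $\Sigma^6$ with the field $F$ of $2^{6n}$ elements, and embed words in $F$ by padding them with zeros. For each probe $p$, six of the inner functions $h_\tau$ form an independent random function $g_p:\Sigma^8\to F$. We reserve one more inner function $h_0$. For $x=(x_1,\dots,x_k)$, let
$$\kappa(x)=\sum_pg_p(p(x)),\qquad\pi(x)=\sum_{i=1}^kx_i\,\kappa(x)^i.$$
The digest is $h_0(\kappa(x),\pi(x))$. Each of $\kappa$ and $\pi$ is computed by six combiners, and every use of a constant has its own source. The claims on work, depth and outgoing edges follow.

Let an adversary make $q$ queries, and let it finish by hashing its two messages. This makes $q'=O(q+W)$ queries, and we may assume $q'\le2^n$. Call a message $x$ \emph{complete} once $g_p(p(x))$ has been queried for every $p$. The queries form a list system, so at most $2^{2n}$ messages ever become complete.

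Consider the query $g_p(y)$ at which two distinct messages $x$ and $x'$ become both complete. Since probes do not depend on $f$, this event is decided before the answer is drawn. There are two cases:
\begin{itemize}
\item Only one of $p(x)$, $p(x')$ equals $y$. Then $\kappa(x)=\kappa(x')$ has probability $2^{-6n}$.
\item Both equal $y$. Then $\kappa(x)-\kappa(x')$ is already determined, while $\kappa(x)$ is uniform. If this difference is zero, $\pi(x)=\pi(x')$ requires $\kappa(x)$ to be a root of a fixed nonzero polynomial of degree at most $k$. This has probability at most $k2^{-6n}$.
\end{itemize}
At most $2^{4n}$ pairs are completed in any execution. Summing over the queries, two complete messages share $(\kappa,\pi)$ with probability at most $k2^{-2n}\le2^{-n}$. Any other collision of the mode is a collision of $h_0$, which has probability at most $q'^2/2^n$.
\end{proof}

The next lemma restores the selectivity of a circuit. The new probe reads the inputs directly, so repeated use of the lemma does not accumulate depth.

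\begin{lemma}\label{lem:reset}
A $5$-selective circuit on $k$ words can be turned into a filter by adding one probe, whose eight combiners each read the $k$ inputs.
\end{lemma}

\begin{proof}
Let the new probe compute a uniformly random function $\Sigma^k\to\Sigma^8$, and let $Q=2^{2n}$. A list system of the enlarged circuit consists of at most $2^n$ pairs (probe, value), out of fewer than $2^{9n}$. There are thus at most $2^{9n2^n}\le2^{nQ}$ systems. Fix one of them. At most $2^{5n}$ inputs pass the old probes, and each passes the new one independently with probability at most $2^{-7n}$. The probability that $Q$ of them pass is at most $(2^{5n}2^{-7n})^Q=2^{-2nQ}$. By the union bound, some function suits all the systems.
\end{proof}

\begin{lemma}\label{lem:flat}
For $1\le k\le2^{n/5}$, there is a filter on $k$ words, of depth $1$ and with $2k-1$ probes, in which every input is read at most $8(1+\lceil\log_2k\rceil)$ times.
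\end{lemma}

\begin{proof}
For $k=1$, apply Lemma~\ref{lem:reset} to the circuit without probes. For $k>1$, put a filter on the first $\lceil k/2\rceil$ words and another on the remaining ones. Together they are $4$-selective, and Lemma~\ref{lem:reset} applies.
\end{proof}

We denote by $H_k$ the mode given by Lemmas~\ref{lem:flat} and~\ref{lem:hash}. It has depth $O(1)$ and work $O(k\log(2k))$. Its message words have fan-out $O(\log(2k))$, and its other nodes have fan-out $O(1)$.

\head{Stages.}
A \emph{stage} built on a mode for $k$ words cuts its input into groups of $k$ words, pads the last group with zeros, and replaces each group by its digest. Since the message length is fixed, a collision of a sequence of stages contains a collision of one of their modes, which is located by hashing the two messages. A sequence of stages built on $O(1)$ birthday-secure modes is thus birthday-secure. Below we use $k_1=\lceil\log_2\log_2m\rceil$ and $k_2=\lceil\log_2m\rceil$.

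\subsection{Case of trees and of exclusive reads}

\begin{theorem}\label{th:uperew}
Let $n$ be large and $16\le m\le2^{n/5}$. There exist birthday-secure modes for $m$ words of each of the following kinds:
\begin{enumerate}
\item a tree of running time $O(1)$ and work $O(m\log m)$;
\item a mode with exclusive reads, of running time $\log_2\log_2m+O(1)$ and work $O(m\log m)$;
\item a mode with exclusive reads, of running time $\log_2\log_2m+O(\log\log\log m)$ and work $O(m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, we unfold $H_m$, making one copy of each non-source node for each of its paths to the digest. The depth and the fan-outs of these nodes are bounded, so each of them has $O(1)$ copies.

For the second claim, we run $H_m$ one layer at a time, starting with the sources. Before the next layer starts, every node with $b$ outgoing edges is copied by repeated doubling until $b$ nodes hold its value. This takes $\lceil\log_2b\rceil$ units of time and fewer than $b$ edges. Each outgoing edge is then attached to its own holder, so all reads are exclusive. Copying the message takes $\log_2\log_2m+O(1)$ units of time, and each later layer takes $O(1)$.

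For the third claim, we first divide the length by at least $k_1$, using $O(\log k_1)$ levels of a Merkle tree. This costs $O(m)$ work. We then apply a stage built on $H_{k_2}$, whose work is $O((m/k_1)\log k_2)=O(m)$. There remain $k_3=O(m/k_2)$ words, and $H_{k_3}$ hashes them with work $O(m)$. With exclusive reads, the first two parts take time $O(\log\log\log m)$, and the last takes at most $\log_2\log_2m+O(1)$.
\end{proof}

\subsection{Case of concurrent reads}

The filter of Lemma~\ref{lem:flat} reads the whole message again each time the group size doubles. To reach linear work, we have to merge a great many filtered groups at once. We do so with a short \emph{sketch}, which nearly determines the input once every group is confined to a list. The sketch is computed from a codeword. The following way of obtaining a code from a superconcentrator is known~\cite[Theorem~1.3]{DL23}.

\begin{lemma}\label{lem:code}
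For $k\le2n^{1/3}$, there is a circuit of combiners, with $O(k)$ edges and depth $O(\alpha(k))$, that maps $k$ words to $8k$ words, any $k$ of which determine the input.
\end{lemma}

\begin{proof}
Take the $8k$-superconcentrator of Section~\ref{sec:tools} and set all but $k$ of its inputs to zero. Let every other node compute a linear combination over the field of $2^n$ elements, with one indeterminate coefficient for each edge. For any $k$ outputs, the determinant of the resulting map is a polynomial of degree $O(k\alpha(k))$. It is nonzero: putting $1$ on the edges of $k$ disjoint paths and $0$ elsewhere gives a permutation matrix. The product of these at most $2^{8k}$ polynomials has degree less than $2^n$, so some choice of coefficients makes it nonzero.
\end{proof}

The next lemma is the main step. Its proof propagates values along a connected part of an expander, as in the list recovery of Guruswami and Indyk~\cite{GI04}. Our graph has constant average degree although the lists are exponentially long. Random combiners on the edges make this possible.

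\begin{lemma}\label{lem:sketch}
Let $M,\rho\ge1$ with $M\rho\le2n^{1/3}$, and view an input as $M$ rows of $\rho$ words. There is a map $\psi:\Sigma^{M\rho}\to\Sigma^{600M}$, computed by combiners with $O(M\rho)$ edges and depth $O(\alpha(M\rho))$, with the following property. For all sets $S_1,\dots,S_M\subseteq\Sigma^\rho$ of size at most $2^{2n}$, the map $\psi$ takes each value at most $2^{3n}$ times on $S_1\times\dots\times S_M$.
\end{lemma}

\begin{proof}
We encode the input by Lemma~\ref{lem:code} and cut the codeword into $8M$ \emph{code rows} $y_1,\dots,y_{8M}$ of $\rho$ words. Any $M$ of them determine the input.

\smallskip\noindent\emph{The graph.}
On the vertices $1,\dots,8M$, draw $600M$ edges independently, each joining a uniform pair of distinct vertices. Two disjoint sets of at least $2M$ vertices are joined by at least $75M$ edges on average. By the Chernoff bound, they are joined by at most $7M$ edges with probability at most $e^{-75M/8}<3^{-8M}$. We can therefore fix a multigraph in which any two such sets are joined by more than $7M$ edges. It has the following property:
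\begin{itemize}
\item[(a)] After deleting fewer than $M$ vertices and fewer than $7M$ edges, there remains a tree on $2M$ vertices.
\end{itemize}
Indeed, otherwise all the components have fewer than $2M$ vertices. Some union of them then has between $2M$ and $4M$ vertices, and no remaining edge joins it to the other components, which have at least $3M$ vertices. This is impossible.

\smallskip\noindent\emph{The sketch.}
For an edge $e=uv$, call $(y_u,y_v)$ the \emph{pair} of the input on $e$. We draw independent uniform functions $\phi_e:\Sigma^{2\rho}\to\Sigma$, and let $\psi$ be the sequence of the values $\phi_e(y_u,y_v)$. This adds $1200M\rho$ wires and one layer to the encoder.

A \emph{frame} is either the family of the $M$ input rows or a family of $M$ code rows. There are at most $2^{8M}$ frames, and each determines the input. A \emph{$T$-box} is the set of inputs whose rows in some frame lie in prescribed sets of at most $T$ values each. There are at most $2^{8M+nM\rho T}$ nonempty $T$-boxes, and each has at most $T^M$ elements. In a sequence of inputs, a term is \emph{fresh} if, on at least $7M$ edges, its pair differs from the pairs of all the earlier terms. We claim that the $\phi_e$ can be fixed so that:
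\begin{itemize}
\item[(b)] For $1\le T\le2^{2n}$ and $\sigma=\rho T$, no $T$-box contains a sequence $x^{(0)},\dots,x^{(\sigma)}$ on which $\psi$ is constant and in which $x^{(1)},\dots,x^{(\sigma)}$ are fresh.
\end{itemize}
For a given $T$, the number of sequences of this length that lie in a $T$-box is at most
$$2^{8M+nM\sigma}\,T^{M(\sigma+1)}\le2^{6nM\sigma}.$$
Freshness does not depend on the $\phi_e$. Each fresh term involves at least $7M$ values of the $\phi_e$ that no earlier term involves, so $\psi$ is constant on the sequence with probability at most $2^{-7nM\sigma}$. As $\sum_{T\ge1}2^{-nM\rho T}<1$, the claim follows.

\smallskip\noindent\emph{The count.}
Let $\nu(T)$ be the largest size of a subset of a $T$-box on which $\psi$ is constant, so that $\nu(0)=0$. Let $S$ be such a subset of size $\nu(T)$, where $1\le T\le2^{2n}$. We start a sequence with any element of $S$, and append elements of $S$ as long as a fresh one exists. By~(b), this stops with at most $\sigma=\rho T$ terms. Let $P_e$ be the set of their pairs on $e$. Then $|P_e|\le\sigma$, and every element of $S$ has its pair in $P_e$ on all but fewer than $7M$ edges.

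Let $\theta=600M\rho\,2^{8M+1}$. A value of the row $y_u$ is \emph{heavy} if, for some edge $e$ at $u$, it is the $u$-component of more than $\theta$ pairs of $P_e$. Each code row has at most $600M\sigma/\theta=T/2^{8M+1}$ heavy values. The elements of $S$ with at least $M$ heavy rows are thus covered by at most $2^{8M}$ boxes of parameter $\lfloor T/2^{8M+1}\rfloor$.

For any other element of $S$, property~(a) gives a tree on $2M$ vertices such that no row of the tree is heavy and the pair on each of its edges $e$ lies in $P_e$. There are at most $2^{600M}$ trees. Given the tree, there are at most $\sigma$ choices for the pair on a first edge, and then at most $\theta$ choices for each further row, since it is adjacent to a known row that is not heavy. These rows determine the input. With $\Gamma=2^{600M}\rho\,\theta^{2M}$, we obtain
$$\nu(T)\le2^{8M}\,\nu\big(\lfloor T/2^{8M+1}\rfloor\big)+\Gamma T.$$
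By induction, $\nu(T)\le2\Gamma T$. Finally, $\log_2(2\Gamma)=O((M\rho)^2)=O(n^{2/3})$, which is at most $n$ for large $n$. Hence $\nu(2^{2n})\le2^{3n}$.
\end{proof}

We can now filter the rows and the sketch at the same time. The sketch is short, so its filter may use many wires for each of its words. This leads to a recursion of the same shape as the one for superconcentrators in~\cite{DDPW83}.

\begin{lemma}\label{lem:ack}
For $1\le k^*\le n^{1/3}$, there is a filter on $k^*$ words with $O(k^*)$ edges and depth $O(\alpha(k^*)^2)$.
\end{lemma}

\begin{proof}
Let $\beta=4800$. Let $\Delta=O(\alpha(k^*))$, with $\Delta\ge1$, bound the depth in Lemma~\ref{lem:sketch} whenever $M\rho\le2k^*$. Let $C_0M\rho$ bound the number of edges in that lemma, and let $C=\max(240,\,8C_0+32)$. We prove the following by induction on $j\ge1$:
\begin{itemize}
\item[$(*)$] For $1\le z\le n$ and $1\le k\le\min(k^*,\beta A_j(z))$, there is a filter on $k$ words with at most $Czk$ edges and depth at most $j\Delta$.
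\end{itemize}
The lemma is the case $z=2$, $j=\alpha(k^*)$.

For $j=1$ we have $k\le\beta2^z$. Lemma~\ref{lem:flat} then gives depth $1$ and at most $8(z+14)k\le Czk/2$ edges.

Assume $(*)$ for $j$, fix $z$, and let $z_i=A_j^{(i)}(z)$. We show by a second induction, on $i=0,\dots,z$, that for $k\le\min(k^*,\beta z_i)$ there is a filter with at most $C(z+i)k/2$ edges and depth at most $(j+1)\Delta$. The case $i=z$ is $(*)$ for $j+1$. The case $i=0$ follows from the computation just made.

To pass from $i$ to $i+1$, we may assume that $k>\rho$, where $\rho=\beta z_i$. We cut the input into $M=\lceil k/\rho\rceil\le2k/\rho$ rows of at most $\rho$ words. The circuit has three parts:
\begin{itemize}
\item Each row receives the filter of step $i$. These filters have at most $C(z+i)k/2$ edges in total.
\item The sketch $\psi$ of Lemma~\ref{lem:sketch} is computed, the last row being padded with zeros. This takes at most $2C_0k$ edges and depth $\Delta$.
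\item The sketch has $600M\le k/(4z_i)$ words, which is at most $\min(k^*,\beta A_j(z_i))$. Since $z_i<k\le n$, we can apply $(*)$ for $j$ with the parameter $z_i$. It gives a filter on the sketch with at most $Ck/4$ edges and depth at most $j\Delta$.
\end{itemize}
A list system leaves at most $2^{2n}$ values for each row and at most $2^{2n}$ values for the sketch. By Lemma~\ref{lem:sketch}, it accepts at most $2^{5n}$ inputs. Lemma~\ref{lem:reset} makes the circuit a filter with $8k$ more edges. We have added at most $(2C_0+8+C/4)k\le Ck/2$ edges to those of the row filters. The sketch does not wait for the row filters, so the depth is still at most $(j+1)\Delta$.
\end{proof}

\begin{theorem}\label{th:upcrew}
Let $n$ be large and $16\le m\le2^{n/5}$. There exists a birthday-secure mode for $m$ words, with concurrent reads, of work $O(m)$ and running time $O(\alpha(m)^2)$.
\end{theorem}

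\begin{proof}
We have $k_1\le n^{1/3}$. Lemmas~\ref{lem:ack} and~\ref{lem:hash} therefore give a birthday-secure mode for $k_1$ words, of work $O(k_1)$ and depth $O(\alpha(k_1)^2)$. A stage built on it reduces the message to $\lceil m/k_1\rceil$ words with work $O(m)$. We finish as in the proof of Theorem~\ref{th:uperew}, with a stage built on $H_{k_2}$ followed by $H_{k_3}$, where $k_3=O(m/k_2)$. These two parts have work $O(m)$ and, with concurrent reads, take time $O(1)$.
\end{proof}

\head{Can the square be removed?}
We do not know. It arises because each level of the recursion in Lemma~\ref{lem:ack} encodes its input anew, at a cost of $O(\alpha(m))$ in depth. We also leave open whether the running times of Theorems~\ref{th:uperew} and~\ref{th:upcrew} can be reached with efficiently computable combiners. The lower bounds of Section~\ref{sec:low} hold for these as for all others.

\end{document}
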